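# Nearly tight bounds for finite-sum minimax problems with a small outer dimension and an inexact oracle

Claude

*Autonomous unpublished manuscript*

The paper studies convex-concave saddle point problems whose objective is an average of $m$ functions. The outer variable has dimension $n$, and neither smoothness nor strong convexity is assumed for it. In the inner variable the objective is smooth and strongly concave with condition number $\kappa$. Gladin and Borodich solved such problems with $\widetilde O(n(m+\sqrt{m\kappa}))$ component calls and asked for lower bounds. Their method tolerates oracle errors comparable to the target accuracy. We determine, up to logarithms, how far their bound can be improved without losing this property. The oracle may perturb the objective and its outer subgradient by a small fixed fraction of the target accuracy, and it returns inner gradients of the perturbed components. With such an oracle, $\widetilde O(mn+\sqrt{mn\kappa})$ calls suffice. Every randomized algorithm needs this many calls up to logarithms, provided that $n$ exceeds a constant multiple of $\ln(2mn\kappa)$ and the inner dimension is large. If the outer points stay in the span of the observed subgradients, the lower bound holds for every $n$, without logarithms, and with only the outer subgradients inexact. The lower bounds do not cover an exact oracle.

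Keywords: saddle point problems, lower complexity bounds, inexact oracle, cutting-plane methods, variance reduction

## Introduction

Problems of the form

$$\min_{x\in\mathcal X}\max_{y\in\mathbb R^{n_y}}\Big[F(x,y)=g(x)+\frac1m\sum_{i=1}^m f_i(x,y)-h(y)\Big],\qquad \mathcal X\subseteq\mathbb R^n, \tag{1}$$

arise when a model is trained on $m$ examples under a moderate number of constraints. The model $y$ is high-dimensional, while the vector of multipliers $x$ is not. It is then natural to apply a cutting plane method in $x$ and a fast gradient method in $y$ [Gladin et al., 2020]. Using Vaidya's method and L-Katyusha in these roles, [Gladin, Borodich, 2022] obtained the bound $\widetilde O(n(m+\sqrt{m\kappa}))$, where $\kappa$ is the inner condition number. The search for lower bounds was left there as a task for the future.

The available lower bounds do not explain the product of the outer and inner complexities. The outer block alone requires $\Omega(n)$ calls [Nemirovsky, Yudin, 1983]. The inner block alone requires $\Omega(m+\sqrt{m\kappa})$ calls [Woodworth, Srebro, 2016; Lan, Zhou, 2018]. The bounds for smooth saddle point problems in [Xie et al., 2020] let both dimensions grow.

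The closest earlier work is [Fomin, Gasnikov, 2026]. For $m=1$ it replaces $n\sqrt\kappa$ by $n+\sqrt{n\kappa}$, treating centers of gravity as computable. It leaves open whether $\sqrt{n\kappa}$ is optimal, and it does not address variance reduction.

A central feature of the cutting plane approach is that it works with $\delta$-subgradients, where $\delta$ is of the order of the target accuracy. The present paper shows that the complexity of (1) under errors of this size is $mn+\sqrt{mn\kappa}$, up to logarithms. The main result is the lower bound, which applies to randomized algorithms and exceeds the inner bound by a factor of nearly $\sqrt n$. A matching method is built from the two algorithms used in [Gladin, Borodich, 2022].

### *Preliminaries*

All norms are Euclidean, and $a_+=\max\{a,0\}$. Put

$$f=\frac1m\sum_{i=1}^m f_i,\qquad G(x)=\max_y F(x,y),\qquad G_*=\min_{x\in\mathcal X}G(x).$$

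**Definition 1.** A point $\widehat x\in\mathcal X$ is an $\varepsilon$-solution of (1) if $G(\widehat x)-G_*\leqslant\varepsilon$. A random point is an $(\varepsilon,\sigma)$-solution if this holds with probability at least $1-\sigma$.

**Definition 2.** A vector $v$ is a $\delta$-subgradient of $\psi$ at $x$ if $\psi(x')\geqslant\psi(x)+\langle v,x'-x\rangle-\delta$ for all $x'\in\mathcal X$.

### *Formulation of the problem*

We work under the assumptions of [Gladin, Borodich, 2022] for a proximal-friendly $h$. The last item only names the quantities that appear under logarithms.

**Condition 1.**

1. *$\mathcal X$ is a known compact convex set lying between balls of radii $\rho$ and $\mathcal R$.*
2. *$g+f(\cdot,y)$ is convex and continuous on $\mathcal X$ for every $y$.*
3. *For every $x$, the functions $f_i(x,\cdot)$ are concave and differentiable, $f(x,\cdot)$ is $\mu$-strongly concave, and*
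$$\frac1m\sum_{i=1}^m\|\nabla_yf_i(x,y)-\nabla_yf_i(x,y')\|^2\leqslant2L_f\big(f(x,y')+\langle\nabla_yf(x,y'),y-y'\rangle-f(x,y)\big). \tag{2}$$
4. *$h$ is proper, closed and convex, and its values and proximal operator are available.*
5. *On $\mathcal X$ we have $|G(x)|\leqslant B$, and the maximizer $y(x)$ of $F(x,\cdot)$ satisfies $\|y(x)\|\leqslant R$.*

Inequality (2) holds if every $f_i$ is concave and $L_f$-smooth in $y$. We write $\kappa=L_f/\mu$. The notation $\widetilde O$ hides powers of logarithms of $m$, $n$, $\kappa$, $B/\varepsilon$, $\mu R^2/\varepsilon$, $\mathcal R/\rho$ and $1/\sigma$.

**Definition 3.** A $\delta$-oracle answers a *component call* $(i,x,y)$, $x\in\mathcal X$, with $\widetilde f_i(x,y)$, $\nabla_y\widetilde f_i(x,y)$ and a vector $v_i(x,y)$. It answers a call to $g$ with $g(x)$ and a vector $v_0(x)$. The following is required:

1. the functions $\widetilde f_i$ satisfy item 3 of Condition 1;
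2. their average $\widetilde f$ satisfies $|\widetilde f-f|\leqslant\delta$;
3. $v(x,y):=v_0(x)+\frac1m\sum_iv_i(x,y)$ is a $\delta$-subgradient of $g+f(\cdot,y)$ at $x$.

The exact oracle is the case $\delta=0$. We write $\widetilde F=g+\widetilde f-h$.

Remark 1. Suppose $\widehat y$ maximizes $\widetilde F(x,\cdot)$ to within $\delta$. Then $F(x,\widehat y)\geqslant G(x)-3\delta$, so $v(x,\widehat y)$ is a $4\delta$-subgradient of $G$. Moreover, $\widetilde F(x,\widehat y)$ estimates $G(x)$ to within $2\delta$. The outer method of [Gladin, Borodich, 2022] needs nothing else. Their bound therefore remains valid when $\delta$ is a small constant fraction of $\varepsilon$.

Table 1. Number of component calls, with $\Lambda=\ln(2mn\kappa)$. In the last two rows $\delta/\varepsilon$ is a positive constant and $n_y$ is large.

| Paper | Setting | Bound |
|---|---|---|
| [Gladin, Borodich, 2022] | exact oracle; see also Remark 1 | $\widetilde O(mn+n\sqrt{m\kappa})$ |
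| [Fomin, Gasnikov, 2026] | exact oracle, $m=1$ | $\widetilde O(n+\sqrt{n\kappa})$ |
| **Theorem 3** | $\delta\leqslant\varepsilon/10$ | $\widetilde O(mn+\sqrt{mn\kappa})$ |
| **Theorem 4(a)** | any randomized algorithm, $n\gtrsim\Lambda$ | $\Omega(mn/\Lambda+\sqrt{mn\kappa/\Lambda})$ |
| **Theorem 4(b)** | span condition in $x$, only the $v_i$ inexact | $\Omega(mn+\sqrt{mn\kappa})$ |

## Outline of the Approach

For the upper bound we fix a level $c$ and replace the inner problem by a proximal subproblem with parameter $n\mu$. This divides the inner condition number by $n$. If the value at the solution of the subproblem is at least $c$, we obtain a cut in $x$. Otherwise we move the proximal center. Either event needs to occur only $\widetilde O(n)$ times. A dichotomy of this kind appears in [Fomin, Gasnikov, 2026]. The other ingredients are the level idea [Lemaréchal, Nemirovskii, Nesterov, 1995] and the use of a proximal term to balance the cost of an inner method [Lin, Mairal, Harchaoui, 2015].

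For the lower bound we hide $M\approx n$ directions in the outer space. Each of them becomes visible only after a chain of $P$ hidden inner directions has been traversed in a constant fraction of the components. This forces about $mMP$ calls, while the condition number is only about $mMP^2$. The difficulty is to keep the objective convex in $x$ and concave in $y$ while preventing work on several stages at once. We weight nested concave functions of $y$ by the increments of a running maximum in $x$. The increments of all later stages vanish, so their chains cannot be seen.

The chains and the random rotation argument are classical [Nemirovsky, Yudin, 1983; Woodworth, Srebro, 2016]. We give each component its own block of variables as in [Lan, Zhou, 2018]. Inner chains were inserted into an outer chain for nonconvex problems in [Li et al., 2021; Zhang et al., 2021]. Oracle errors were used to conceal a hidden direction in [Singer, Vondrák, 2015].

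## The methods used

### *Vaidya's cutting plane method*

The method proposes a point $x$ and receives a *cut*, that is, a nonzero vector $v$. We use the following form of its guarantee.

**Theorem 1 ([Vaidya, 1996]; see also [Bubeck, 2015]).** *Let $\mathcal K$ be a convex subset of a given ball of radius $\mathcal R$, and let $0<\rho_0<\mathcal R$. There is $N_0=O(n\ln(2n\mathcal R/\rho_0))$ with the following property. If each of the first $N_0$ proposed points $x$ receives a cut $v$ with $\langle v,x'-x\rangle\leqslant0$ for all $x'\in\mathcal K$, then $\mathcal K$ contains no ball of radius $\rho_0$.*

### *L-Katyusha*

**Theorem 2 ([Hanzely, Kovalev, Richtárik, 2020]; Corollary 1 in [Gladin, Borodich, 2022]).** *Let $\psi_1,\dots,\psi_m$ be concave, have a $\mu'$-strongly concave average $\psi$, and satisfy (2) with a constant $L'$. Suppose the starting point is within distance $D_0$ of the maximizer of $\psi-h$. Then L-Katyusha reaches expected error $\xi$ after an expected number*

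$$O\big((m+\sqrt{mL'/\mu'})\ln(2+mL'D_0^2/\xi)\big)$$

*of component gradients and proximal steps.*

Here the method is preceded by one full proximal gradient step. That step bounds the initial error by $L'D_0^2/2$ and does not increase the distance.

### *Local smoothing*

For a concave 1-Lipschitz function $Z$ and $r>0$, put

$$\mathcal SZ(u)=\max_{u'}\Big\{Z(u')-\frac{\|u'-u\|^2}{2r}\Big\}.$$

The function $\mathcal SZ$ is concave and $1/r$-smooth, and $Z\leqslant\mathcal SZ\leqslant\sup Z$. The maximizer $u'$ lies within distance $r$ of $u$, and $\nabla\mathcal SZ(u)=(u'-u)/r$. Hence, for two such functions $Z,Z'$ and the closed ball $U$ of radius $r$ around $u$:

- if $Z=Z'$ on $U$, then $\mathcal SZ$ and $\mathcal SZ'$ have the same value and gradient at $u$;
- if $Z\leqslant Z'+b$ on $U$, then $\mathcal SZ(u)\leqslant\mathcal SZ'(u)+b$.

The use of such smoothing in lower bounds is due to [Guzmán, Nemirovski, 2015].

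## Solving Saddle-Point Problems

Let $0<\varepsilon\leqslant B$ and put

$$\varepsilon_1=\frac\varepsilon5,\qquad\lambda=n\mu,\qquad\omega=1+\frac1{2n},\qquad\xi=\frac{\varepsilon_1}{4(n+1)}.$$

Let $K$ be the least positive integer with $\omega^{K-1}\geqslant\lambda R^2/\varepsilon_1$. Let $N_0$ be given by Theorem 1 for $\rho_0=\rho\varepsilon_1/(2B)$. Both numbers are $\widetilde O(n)$.

**Algorithm 1.** Test of a level $c$

1. Start Vaidya's method. Put $t:=0$ and $z_0:=0$.
2. If $N_0$ cuts have been made, return FAIL. Otherwise let $x$ be the currently proposed point.
3. If $x\notin\mathcal X$, make a cut separating $x$ from $\mathcal X$ and go to step 2.
4. Using L-Katyusha, find $\widehat y$ maximizing $\widetilde F(x,y)-\frac\lambda2\|y-z_t\|^2$ to within $\xi$.
5. If $\widetilde F(x,\widehat y)\geqslant c$, make the cut $v(x,\widehat y)$ and go to step 2. If this vector is zero, return FAIL instead.
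6. Put $x_t:=x$, $z_{t+1}:=\widehat y$ and $t:=t+1$. If $t<K$, go to step 4.
7. Return $\overline x=\sum_{t<K}\omega^tx_t\big/\sum_{t<K}\omega^t$.

**Lemma 1.** *Suppose every subproblem in step 4 is solved to within $\xi$. If Algorithm 1 returns FAIL, then $G_*\geqslant c-2\delta-\varepsilon_1$. Otherwise $G(\overline x)\leqslant c+\delta+\varepsilon_1$.*

**Algorithm 2.** Method for the problem (1)

1. Put $c_-:=-B$ and $c_+:=B$, and choose any $\widehat x\in\mathcal X$.
2. While $c_+-c_->\varepsilon_1$, run Algorithm 1 with $c=(c_-+c_+)/2$. On FAIL put $c_-:=c$. Otherwise put $c_+:=c$ and $\widehat x:=\overline x$.
3. Return $\widehat x$.

**Theorem 3.** *Let Condition 1 hold, $0<\varepsilon\leqslant B$, $\sigma\in(0,1)$ and $0\leqslant\delta\leqslant\varepsilon/10$. With any $\delta$-oracle, Algorithm 2 finds an $(\varepsilon,\sigma)$-solution of (1) after*

- *$\widetilde O(n)$ calls to $g$,*
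- *$\widetilde O(mn)$ computations of $v_i$,*
- *an expected number $\widetilde O(mn+\sqrt{mn\kappa})$ of computations of $\widetilde f_i$, $\nabla_y\widetilde f_i$ and the proximal operator of $h$.*

Remark 2. The first two counts agree with those of [Gladin, Borodich, 2022] up to logarithms. The third is smaller by a factor of order $\min\{\sqrt n,\,1+\sqrt{\kappa/m}\}$. An $L_h$-smooth term $h$ can be moved into the components, which replaces $L_f$ by $L_f+L_h$.

## Lower Bounds

An algorithm may be randomized and may choose its calls in any way. We say that it satisfies the *span condition* if its output, and the point $x$ in each of its calls, lie in the linear span of the vectors $v_i$ received earlier. No restriction is placed on $y$. By rotational symmetry, the ellipsoid and center of gravity methods satisfy this condition when started from a ball centered at the origin.

**Theorem 4.** *There are absolute constants $c_0,C_0>0$ such that the following holds. Let $m,n\geqslant1$, $L_f\geqslant\mu>0$, $\varepsilon>0$ and $\delta=\alpha\varepsilon$ with $0<\alpha\leqslant1$. Put $\Lambda=\ln(2mn\kappa)$. Consider problems satisfying Condition 1 in which $\mathcal X$ is the unit ball, $g=h=0$, $B=12n^{3/2}\varepsilon$, $\mu R^2=16\varepsilon$, and $n_y$ is a sufficiently large polynomial in $m,n,\kappa,1/\alpha$.*

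*(a) Let $n\geqslant C_0\Lambda/\alpha^2$. Suppose an algorithm makes at most*

$$c_0\,\alpha^{5/2}\Big(\frac{mn}\Lambda+\sqrt{\frac{mn\kappa}\Lambda}\Big)$$

*component calls. Then for some problem and some $\delta$-oracle it fails to return an $\varepsilon$-solution with probability at least $3/4$.*

*(b) For every $n$, the same conclusion holds for an algorithm that satisfies the span condition and makes at most*

$$c_0\,\alpha^{3/2}\big(mn+\sqrt{mn\kappa}\big)$$

*component calls. In this case the oracle has $\widetilde f_i=f_i$.*

By Markov's inequality, these bounds also apply, up to a constant, to the expected number of calls of an algorithm that succeeds with probability at least $1/2$. For $\delta=\varepsilon/10$, Theorems 3 and 4(a) match up to logarithms.

### *The outer chain*

We first work with accuracy $1/4$ and oracle error $6\gamma$, where $\gamma=\alpha/24$. Put

$$M=\Big\lfloor\frac{\gamma^2n}{20\Lambda}\Big\rfloor\ \text{ in case (a)},\qquad M=n\ \text{ in case (b)}.$$

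The constant $C_0$ is chosen so that $M\geqslant1$. Let $\mathcal X$ be the ball of radius $\sqrt M$ centered at the origin. Take a uniformly random orthonormal system $s_1,\dots,s_M\in\mathbb R^n$ and define

$$\phi_t(x)=1-\langle s_t,x\rangle,\qquad\Phi_t=\max\{0,\phi_1,\dots,\phi_t\},\qquad\Phi_0=0.$$

Let $p_t(x)$ be the gradient of the first function in the list $0,\phi_1,\dots,\phi_t$ that attains the maximum at $x$, and let $p_0=0$. All $\Phi_t$ vanish at $x_*=s_1+\dots+s_M\in\mathcal X$.

In case (a), the oracle rounds small hidden coordinates to zero:

$$\pi(x)=x-\sum_{t:\ |\langle s_t,x\rangle|\leqslant\gamma}\langle s_t,x\rangle s_t\in\mathcal X.$$

In case (b) we put $\pi(x)=x$.

### *The hard problem*

Assume $\kappa\geqslant9mM/\gamma$ and put

$$P=\Big\lfloor\sqrt{\frac{\gamma\kappa}{9mM}}\Big\rfloor,\qquad r=\frac\gamma{4P},\qquad D=\sqrt{MP},\qquad\mu_0=\frac1{mMP}.$$

Write $y=(y_1,\dots,y_m)$ with $y_i\in\mathbb R^d$. Independently for each block $i$, take a uniformly random orthonormal system $a^i_{t,k}\in\mathbb R^d$, $t\leqslant M$, $k\leqslant P$. We call $\langle a^i_{t,k},u\rangle+4rk$ the *piece* $(t,k)$ of block $i$. For $t\leqslant M$ define

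$$Z^i_t(u)=\min\Big\{2-\frac{\|u\|}D,\ \min_{j\leqslant t,\ k\leqslant P}\big(\langle a^i_{j,k},u\rangle+4rk\big)\Big\},$$

$$V^i_{M+1}=\min\{0,Z^i_M\},\qquad V^i_t=\min\{Z^i_t,\ 1+V^i_{M+1}\}.$$

The functions $V^i_t$ are concave and 1-Lipschitz. Let $Y^i_t=\mathcal SV^i_t$ for $t\leqslant M+1$. Since $V^i_{M+1}\leqslant V^i_M\leqslant\dots\leqslant V^i_1\leqslant1+V^i_{M+1}$, the weights $w^i_t=Y^i_t-Y^i_{t+1}$ satisfy

$$w^i_t\geqslant0,\qquad\sum_{t=1}^Mw^i_t\leqslant1. \tag{3}$$

Put $A_t=\min\{\Phi_t,2\}$ for $0\leqslant t\leqslant M$, $A_{M+1}=2$, and $E=\sum_{t=1}^M(\Phi_t-2)_+$. The components are

$$f_i(x,y)=\sum_{t=1}^{M+1}\big(A_t(x)-A_{t-1}(x)\big)Y^i_t(y_i)+E(x)-\frac{\mu_0}2\|y\|^2. \tag{4}$$

Summation by parts gives the equivalent form

$$f_i(x,y)=\sum_{t=1}^M\Big[w^i_t(y_i)A_t(x)+(\Phi_t(x)-2)_+\Big]+2Y^i_{M+1}(y_i)-\frac{\mu_0}2\|y\|^2. \tag{5}$$

Form (4) shows concavity in $y$, and form (5) shows convexity in $x$.

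**Lemma 2.** *Each $f_i$ is convex in $x$, and it is $\mu_0$-strongly concave and $\kappa\mu_0$-smooth in $y$. Moreover, $0\leqslant G\leqslant2+M^{3/2}$, $\mu_0\|y(x)\|^2\leqslant4$ and $G_*=0$. If $|\langle s_M,x\rangle|\leqslant\gamma$, then $G(x)>1/4$.*

To define the oracle, let

$$W_t(y)=\frac1m\sum_{i=1}^m\big(Y^i_t-Y^i_{M+1}\big)(y_i).$$

This is the average total weight of the terms $t,\dots,M$. The oracle omits these terms from the subgradient when their weight is small:

$$\widetilde f_i(x,y)=f_i(\pi(x),y),\qquad v_i(x,y)=\sum_{t=1}^Mb^i_t\,p_t(x), \tag{6}$$

where

$$b^i_t=\begin{cases}1,&\Phi_t(x)>2,\\ w^i_t(y_i),&\Phi_t(x)\leqslant2\text{ and }W_t(y)>3\gamma,\\ 0,&\text{otherwise.}\end{cases}$$

**Lemma 3.** *Formulas (6), with $v_0=0$, define a $6\gamma$-oracle.*

**Lemma 4.** *Let $q=\lfloor\gamma mP\rfloor+1$, and let $d$ be a sufficiently large polynomial in $m,n,\kappa,1/\alpha$. Consider an algorithm that makes fewer than $Mq$ calls to the oracle (6) and, in case (b), satisfies the span condition. With probability at least $9/10$ its output satisfies $|\langle s_M,\widehat x\rangle|\leqslant\gamma$.*

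### *The term $mn$*

For small $\kappa$ a simpler problem is enough. Choose independent uniform indices $i_1,\dots,i_M\in\{1,\dots,m\}$ and put

$$f_i(x,y)=m\sum_{t:\ i_t=i}\big(\Phi_t-\Phi_{t-1}\big)(x)-\frac12\|y\|^2. \tag{7}$$

Here $G=\Phi_M$. Only the average of these components is convex in $x$, which Condition 1 allows. The oracle returns

$$\widetilde f_i(x,y)=f_i(\pi(x),y),\qquad v_i(x,y)=m\sum_{t:\ i_t=i}(p_t-p_{t-1})(\pi(x)).$$

**Lemma 5.** *This is a $2\gamma$-oracle. Consider an algorithm that makes at most $mM/40$ calls and, in case (b), satisfies the span condition. With probability at least $3/4$ its output satisfies $G(\widehat x)-G_*>1/4$.*

## Conclusion

For the problem (1), the factor $n$ in front of $\sqrt{m\kappa}$ can be reduced to $\sqrt n$. Under the assumptions of Theorem 4, no further polynomial improvement is possible for a method that tolerates oracle errors equal to a fixed fraction of the target accuracy. Randomization does not change this. For $m=1$, the dependence $\sqrt{n\kappa}$ found in [Fomin, Gasnikov, 2026] is thus the best possible, up to logarithms, among such methods.

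The result has three limitations. First, the lower bounds weaken polynomially with $\delta/\varepsilon$ and say nothing about an exact oracle. Indeed, an exact subgradient of (4) can reveal the next outer direction before its inner chains are traversed. Second, Definition 3 bounds the error of the averaged subgradient, and our construction does not cover the stricter model in which every $v_i$ is a $\delta$-subgradient of $f_i$. Third, the constant $C_0$ is large, so for dimensions of about a hundred only part (b) of Theorem 4 applies.

## Proofs

### *Proof of Lemma 1*

Let $\mathcal K=\{x'\in\mathcal X:G(x')<c-2\delta\}$. In step 5 we have $F(x,\widehat y)\geqslant c-\delta$. Hence, for all $x'\in\mathcal X$,

$$G(x')\geqslant F(x',\widehat y)\geqslant c-2\delta+\langle v(x,\widehat y),x'-x\rangle.$$

Thus every cut is valid for $\mathcal K$, and a zero vector means that $\mathcal K$ is empty.

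Suppose $G_*<c-2\delta-\varepsilon_1$. By convexity, $\mathcal K$ contains the image of $\mathcal X$ under the homothety with ratio $\varepsilon_1/(2B)$ centered at a minimizer of $G$. This image contains a ball of radius $\rho_0$. By Theorem 1, the algorithm cannot return FAIL.

Now consider step 6. Let $\psi$ be the objective of step 4 and $y^\circ$ its maximizer. Strong concavity gives

$$\psi(y)\leqslant\psi(\widehat y)+\xi-\frac{\lambda+\mu}2\|y-y^\circ\|^2,\qquad\frac{\lambda+\mu}2\|\widehat y-y^\circ\|^2\leqslant\xi.$$

Take $\theta=1/(2n+2)$ in the inequality

$$\|y-y^\circ\|^2\geqslant(1-\theta)\|y-\widehat y\|^2-(\theta^{-1}-1)\|\widehat y-y^\circ\|^2.$$

We have $(\lambda+\mu)(1-\theta)=\lambda\omega$, $\xi/\theta=\varepsilon_1/2$ and $\psi(\widehat y)<c$. Therefore, for every $y$,

$$F(x_t,y)\leqslant c+\delta+\frac{\varepsilon_1}2+\frac\lambda2\big(\|y-z_t\|^2-\omega\|y-z_{t+1}\|^2\big).$$

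Average these inequalities with weights $\omega^t$, use convexity in $x$, and put $y=y(\overline x)$. This gives

$$G(\overline x)\leqslant c+\delta+\frac{\varepsilon_1}2+\frac{\lambda R^2}{2\omega^{K-1}}\leqslant c+\delta+\varepsilon_1.$$

### *Proof of Theorem 3*

Suppose all subproblems are solved to within $\xi$. By Lemma 1, Algorithm 2 maintains $G_*\geqslant c_--2\delta-\varepsilon_1$ and $G(\widehat x)\leqslant c_++\delta+\varepsilon_1$. On termination, $G(\widehat x)-G_*\leqslant3\delta+3\varepsilon_1<\varepsilon$.

The number of subproblems is at most

$$J=(N_0+K)\lceil\log_2(2B/\varepsilon_1)\rceil=\widetilde O(n).$$

Each is followed by one evaluation of $\widetilde F$ and at most one evaluation of $v$. This gives the first two counts.

The components of a subproblem are $\widetilde f_i(x,y)-\frac\lambda2\|y-z_t\|^2$. Their average is $(\mu+\lambda)$-strongly concave. They satisfy (2) with the constant $L_f+\lambda$, because

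$$\|a+b\|^2\leqslant(L_f+\lambda)\big(\|a\|^2/L_f+\|b\|^2/\lambda\big).$$

We start L-Katyusha at $z_t$ and bound the initial distance as follows. The maximizer $\widetilde y$ of $\widetilde F(x,\cdot)$ has norm at most $R'=R+2\sqrt{\delta/\mu}$. The proximal map is firmly nonexpansive and fixes $\widetilde y$. Hence both $\|y^\circ-\widetilde y\|$ and $\|y^\circ-z_t\|$ are at most $\|z_t-\widetilde y\|$. As long as the subproblems are solved successfully,

$$\|z_{t+1}\|\leqslant\|z_t\|+2R'+\sqrt{2\xi/\mu}.$$

We may therefore take $D_0=K(2R'+\sqrt{2\xi/\mu})$ in Theorem 2.

Run L-Katyusha for the number of iterations that gives expected error $\xi\sigma/J$. By Markov's inequality and a union bound, all subproblems are solved with probability at least $1-\sigma$. Each has expected cost $\widetilde O(m+\sqrt{m\kappa/n})$. Multiplying by $J$ gives the last count.

### *Proof of Lemma 2*

The coefficients $A_t-A_{t-1}$ in (4) are nonnegative and sum to 2. Hence $f_i$ is $\mu_0$-strongly concave in $y$, with smoothness constant

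$$\frac2r+\mu_0=\Big(\frac{8mMP^2}\gamma+1\Big)\mu_0\leqslant\Big(\frac{8\kappa}9+1\Big)\mu_0\leqslant\kappa\mu_0.$$

Each bracket in (5) equals $w^i_t\Phi_t+(1-w^i_t)(\Phi_t-2)_+$, which is convex in $x$ by (3).

We have $Y^i_{M+1}\leqslant0$ everywhere and $Y^i_{M+1}(0)=0$. Thus (3) and (5) give

$$0\leqslant E(x)\leqslant f(x,0)\leqslant G(x)\leqslant E(x)+2.$$

Since $\Phi_t\leqslant1+\sqrt M$, we have $E\leqslant M^{3/2}$. Strong concavity gives $\frac{\mu_0}2\|y(x)\|^2\leqslant G(x)-f(x,0)\leqslant2$. At $x_*$ all brackets in (5) vanish, so $G_*=0$.

Finally, take $y_i=\sum_{t,k}a^i_{t,k}$ in every block. Then $\|y_i\|=D$, $V^i_{M+1}(y_i)=0$, and $V^i_t(y_i)=1$ for $t\leqslant M$. Since $Y^i_t\geqslant V^i_t$ and $\mu_0\|y\|^2=1$, formula (4) gives $G(x)\geqslant A_M(x)-1/2$. If $|\langle s_M,x\rangle|\leqslant\gamma$, this is at least $1/2-\gamma>1/4$.

### *Proof of Lemma 3*

Since $\pi(x)\in\mathcal X$, the functions $\widetilde f_i$ have the required properties in $y$. Rounding changes $\phi_t$ by at most $\gamma$, and only when $\phi_t\in[1-\gamma,1+\gamma]$. It therefore leaves $E$ unchanged and changes each $A_t$ by at most $\gamma$. By (3) and (5), $|\widetilde f_i-f_i|\leqslant\gamma$.

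Fix $y$ and let $\overline w_t=\frac1m\sum_iw^i_t(y_i)$. Up to a constant, $f(\cdot,y)$ is the sum of the nonnegative convex functions

$$\chi_t=\overline w_t\Phi_t+(1-\overline w_t)(\Phi_t-2)_+.$$

If $\Phi_t(x)>2$, then $p_t(x)$ is a subgradient of $\chi_t$ at $x$. If $\Phi_t(x)\leqslant2$, then $\overline w_tp_t(x)$ is a subgradient. In the latter case $\chi_t(x)\leqslant2\overline w_t$, so the zero vector is a $2\overline w_t$-subgradient.

The oracle substitutes the zero vector only for indices with $W_t(y)\leqslant3\gamma$. Since $W_t=\sum_{j\geqslant t}\overline w_j$, the total weight of these indices is at most $3\gamma$. Hence $\frac1m\sum_iv_i$ is a $6\gamma$-subgradient.

### *Proof of Lemma 4*

Fix the random seed of the algorithm. Divide its calls into consecutive stages of $q$ calls, and reveal the hidden vectors by the following rule.

- At a call to component $i$ in stage $\tau$, reveal the vector $a^i_{\tau,k}$ with the least unrevealed index $k$, if there is one.
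- After the last call of stage $\tau$ has been answered, reveal $s_\tau$ and all remaining vectors $a^j_{\tau,k}$ in all blocks $j$.

Call a query $(i,x,y)$ in stage $\tau$ *regular* if the following two conditions hold. First, every vector $a$ of every block $j$ that is unrevealed before the call satisfies

$$|\langle a,y_j\rangle|\leqslant\frac r{3D}\|y_j\|. \tag{8}$$

Second, for all $t\geqslant\tau$,

$$|\langle s_t,x\rangle|\leqslant\gamma\ \text{ in case (a)},\qquad\langle s_t,x\rangle=0\ \text{ in case (b)}. \tag{9}$$

We show that the answer to a regular call is given by a formula involving only revealed vectors, including the one revealed at this call.

**The inner functions.** Fix a block $j$, and let $U$ be the ball of radius $r$ around $y_j$. Put $\nu=\|y_j\|/D$. Consider the pieces that are unrevealed before the call.

- If $\nu\leqslant3$, then by (8) such a piece $(t,k)$ takes values in $[4rk-2r,\,4rk+2r]$ on $U$. These pieces are positive, nondecreasing in $k$, and at most $\gamma+2r\leqslant2\gamma$.
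- If $\nu>3$, such pieces are at least $-r\nu/3$ on $U$. On the same ball, $2-\|u\|/D\leqslant2+r-\nu\leqslant-r\nu/3$. So the norm term is negative and lies below all these pieces.

In both cases, deleting these pieces does not change $V^j_{M+1}$ on $U$. Consequently it does not change $V^j_t$ on $U$ for $t<\tau$.

In the queried block $i$, the function $V^i_\tau$ is also unchanged on $U$ if we keep the piece revealed at this call. Indeed, that piece has the least index $k$ among the unrevealed pieces of stage $\tau$.

By locality of the smoothing, the revealed vectors determine the values and gradients of $Y^i_1,\dots,Y^i_\tau,Y^i_{M+1}$ at $y_i$. They also determine $W_t(y)$ for $t<\tau$.

**The weight of the current stage.** The same case analysis gives $V^j_{M+1}=\min\{0,Z^j_\tau\}$ on $U$. Hence $V^j_\tau-V^j_{M+1}\leqslant(Z^j_\tau)_+$ there.

If the piece $(\tau,P)$ of block $j$ is unrevealed before the call, then $Z^j_\tau\leqslant2\gamma$ on $U$. For such a block, $(Y^j_\tau-Y^j_{M+1})(y_j)\leqslant2\gamma$. The number of other blocks is at most $(q-1)/P\leqslant\gamma m$, and each contributes at most 1 by (3). Therefore

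$$W_t(y)\leqslant W_\tau(y)\leqslant3\gamma\qquad\text{for all }t\geqslant\tau. \tag{10}$$

**The value and the inner gradient.** Let $x'=\pi(x)$. By (9), $\phi_t(x')=1$ for $t\geqslant\tau$. Thus

$$\Phi_t(x')=\max\{\Phi_{\tau-1}(x'),1\}\qquad\text{for }\tau\leqslant t\leqslant M.$$

All $\Phi_t(x')$ are therefore determined by $s_1,\dots,s_{\tau-1}$. The terms $\tau<t\leqslant M$ in (4) vanish at $x'$. The remaining terms, and their gradients in $y$, are determined by revealed vectors.

**The outer vector.** The terms $t<\tau$ of $v_i$ are determined by revealed vectors. For $t\geqslant\tau$ we have $\phi_t(x)<2$. If $\Phi_{\tau-1}(x)>2$, each of these terms equals $p_{\tau-1}(x)$. Otherwise each is zero by (10). This proves the claim. It also shows that the formula for $v_i$ gives a vector in the span of $s_1,\dots,s_{\tau-1}$.

**Probability of regularity.** Run the algorithm against an auxiliary oracle that uses these formulas at every call. In this run, each query and the choice of the next revealed vector depend only on the vectors revealed earlier. Conditionally on the past, each unrevealed vector is therefore uniform on the unit sphere of the orthogonal complement of the revealed vectors of its system.

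For a uniform unit vector $a$ in dimension $d'$ and a fixed $u$, we use the standard estimate

$$\mathbb P\big(|\langle a,u\rangle|>\beta\|u\|\big)\leqslant2e^{-d'\beta^2/2}.$$

There are at most $qmM^2P$ inequalities (8). For

$$d\geqslant MP+18D^2r^{-2}\ln(40qmM^2P),$$

they all hold with probability at least $19/20$.

In case (b), condition (9) follows from the span condition, for the calls and for the output. In case (a), we have $n-M\geqslant n/2$ and $\|x\|\leqslant\sqrt M$. Each inequality (9) then fails with probability at most

$$2e^{-n\gamma^2/(4M)}\leqslant2e^{-5\Lambda}.$$

Including the output, there are at most $2mn^2\sqrt\kappa\leqslant e^{2\Lambda}$ such inequalities. The total failure probability is at most $2e^{-3\Lambda}$. This is less than $1/20$, since $M\geqslant1$ forces $n>1000$.

If all calls of the auxiliary run are regular, then by induction it coincides with the true run. With fewer than $Mq$ calls, $s_M$ is still unrevealed at the end. Condition (9) for the output gives the assertion.

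### *Proof of Lemma 5*

The average of the $\widetilde f_i$ is $\Phi_M(\pi(x))-\frac12\|y\|^2$, which is within $\gamma$ of $f$. The average of the $v_i$ is $p_M(\pi(x))$. This is the gradient of an affine minorant of $\Phi_M$ that is exact at $\pi(x)$, and hence within $2\gamma$ of $\Phi_M$ at $x$. So we have a $2\gamma$-oracle.

Let stage $\tau$ end at its first call to component $i_\tau$, and reveal $s_\tau$ and $i_\tau$ at that call. If a call in stage $\tau$ satisfies (9), then $\phi_t(\pi(x))=1$ for $t\geqslant\tau$. By the tie-breaking rule, the terms with $t>\tau$ vanish both in (7) and in $v_i$. The term $t=\tau$ is present only if $i=i_\tau$. The answer is thus determined by revealed data.

Use the auxiliary oracle as in Lemma 4. The same estimate shows that (9) holds for all calls and for the output with probability at least $19/20$.

In the auxiliary run, $i_\tau$ is uniform at the start of stage $\tau$, and the answers do not depend on it until the stage ends. Call a stage *short* if it ends within $m/20$ calls. Each stage is short with probability at most $1/20$. By Markov's inequality, the probability that at least $M/2$ stages are short is at most $1/10$.

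If fewer than $M/2$ stages are short, then $mM/40$ calls cannot complete all stages. So with probability at least $17/20$ the vector $s_M$ is unrevealed and $|\langle s_M,\widehat x\rangle|\leqslant\gamma$. Then $G(\widehat x)\geqslant1-\gamma$, while $G_*=0$.

### *Proof of Theorem 4*

Lemma 5 gives the lower bound $mM/40$ for every $\kappa\geqslant1$. If $\kappa\geqslant9mM/\gamma$, then Lemmas 2–4 give the lower bound

$$Mq\geqslant\gamma mMP\geqslant\tfrac16\gamma^{3/2}\sqrt{mM\kappa}.$$

If $\kappa<9mM/\gamma$, the last expression is smaller than $mM/40$. Hence, in all cases, an algorithm making fewer than

$$\max\Big\{\frac{mM}{40},\ \frac16\gamma^{3/2}\sqrt{mM\kappa}\Big\}$$

calls fails with probability at least $3/4$ on one of the two random problems. By averaging, it fails with this probability on some fixed realization. Substituting $\gamma=\alpha/24$ and the two values of $M$ gives the bounds in (a) and (b). In case (b), $\pi$ is the identity, so $\widetilde f_i=f_i$.

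It remains to rescale. Multiply the objective and the oracle's answers by $4\varepsilon$. Rescale $x$ so that $\mathcal X$ is the unit ball, and rescale $y$ so that the strong concavity constant is $\mu$. The accuracy $1/4$ becomes $\varepsilon$, the oracle error $6\gamma$ becomes $\alpha\varepsilon=\delta$, and the condition number is unchanged. For the problem (4), Lemma 2 gives $|G|\leqslant12n^{3/2}\varepsilon$ and $\mu\|y(x)\|^2\leqslant16\varepsilon$. For the problem (7), these bounds follow from $0\leqslant\Phi_M\leqslant1+\sqrt M$ and $y(x)=0$.
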